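# The Exact Cost of Any Number of Network Failures in Bandwidth-Bound AllReduce with One Flow per Port

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that loses a NIC can keep training at reduced bandwidth, and a large cluster may contain several such stragglers at once. Chen et al. found the optimal AllReduce time for one straggler when each port carries one flow at a time. For several stragglers their bounds do not meet. We determine the optimum in their model for every number $p\ge3$ of GPUs and every list of slowdown factors. It is the largest of at most $p$ explicit expressions, and a periodic schedule with $O(p)$ flows per period attains it. The result extends to multi-GPU servers exactly when NVLink bandwidth reaches an explicit threshold.

We then allow ports to be shared. If every NIC keeps at least half its bandwidth, two flows per port are as good as unlimited sharing. If sharing is unlimited and a known set of $m\le p/4$ NICs fluctuates arbitrarily, the best deterministic online algorithm loses a factor $1+\Theta(m/p)$ in data completed by a deadline. Throughout, we count bandwidth only, exclude coding across coordinates, and let the vector length grow with $p$ fixed.

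## 1 Introduction

When a NIC fails, communication libraries move its traffic to the other NICs of the same server. The server becomes a *straggler*: it needs $\ell>1$ time units per element instead of one. Ring AllReduce then runs at the straggler's pace.

Chen et al. [1] showed that most of this loss can be avoided. For $p$ GPUs, vectors of $n$ elements and one straggler, their algorithm OptCC approaches time
$$\max\Big\{\ell,\ \frac{2\ell(p-1)}{\ell(p-2)+2}\Big\}\,n .$$
This is optimal when a port carries one flow at a time [1, Theorem 6]. They identify multiple stragglers as the most common case in production, but their tight argument breaks down once stragglers can talk to each other [1, Remark 9]. They expect that both of their bounds for this case can be improved, and that a sufficiently slow straggler alone determines the optimum [1, Table 4]. *We confirm both expectations by finding the optimum for every set of slowdowns.*

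The main idea is to sort the GPUs from slowest to fastest. A fast port wastes time whenever it serves a slow peer, so GPUs should talk to others of similar speed. The sorted chain uses the least total port time, but spreads it unevenly. The optimum turns out to be either the largest slowdown or a weighted average of the chain's loads, with weights given by a three-term recurrence.

We make three contributions (Table 1).

1. **A lower bound for all slowdowns.** With one flow per port, AllReduce takes time at least $\tau n$, where $\tau$ is given by formula (2) (Section 3).
2. **A schedule that attains it.** We achieve $(1+o(1))\tau n$ for every fixed $p\ge3$. The flow table takes $O(p)$ arithmetic operations to compute after sorting (Sections 4.1–4.3).
3. **Sharp extensions.** We treat multi-GPU servers, two flows per port, and bandwidth that changes during the collective, which [1] leaves to future work (Section 4.4).

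**Table 1.** The first three rows give time per element as $n\to\infty$. Here $\ell_1$ is the largest slowdown, $\nu$ is the NVLink bandwidth, and $\tau_{\rm sh}=\max\{\ell_1,\ 2(p-1)/\sum_i\ell_i^{-1}\}$.

| Setting | Previously known | This paper |
|---|---|---|
| $m$ stragglers, one flow per port | between $\tau_{\rm sh}$ and $\max\{\frac{2(p-1)}{p-m},\ \ell_1+\frac{2(m-1)}{p-m}\}$; exact for $m=1$ [1] | exactly $\tau$ |
| $g$ GPUs per server, one flow per port | bounds for one degraded server [1] | $\tau/g$ for any number, if and only if $\nu\ge2(g-1)/\tau$ |
| Shared ports, $\ell_1\le2$ | $\tau_{\rm sh}$ with unlimited flows [1, 2] | $\tau_{\rm sh}$ with two flows per port |
| Shared ports, $m\le p/4$ known fluctuating NICs | left open in [1] | optimal deterministic online ratio $1+\Theta(m/p)$ |

## 2 Background and Motivation

**AllReduce with shared links.** Without failures, Ring AllReduce is optimal and takes $T_0=2(p-1)n/p$ [14]. For static heterogeneous networks with symmetric links, Ballan and Cohen [3] prove that tree packing is optimal and approximate the best packing. Yang [2, Theorem 4.2] gives an exact partition formula for such networks with forwarding switches. On a single switch it evaluates to $\tau_{\rm sh}$, the lower bound of [1, Theorem 2]. Zhou and Sun [4] give bounds that allow coding. These models let a node exchange data with many peers at once, so they do not charge a fast port for waiting on a slow peer.

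**AllReduce with one flow per port.** OptCC forbids overlapping flows in order to avoid contention. This is the full-duplex one-port model, in which Legrand, Marchal and Robert [5] optimize pipelined scatter and reduce by linear programming. We seek a formula and an explicit schedule for AllReduce.

**Ideas we build on.** The count of $2(q-1)$ transfers among $q$ groups is the one-way gossip bound [6], used for AllReduce in [1]. Its weighted form, twice a minimum spanning tree, is due to Wolfson and Segall [7]. Pricing resources is the usual dual of tree packing [3]. Our part is to find the optimal prices and a packing that matches them. The timing of that packing adapts McNaughton's wrap-around rule [8].

The extensions use unequal aggregation shares as in [9, 10], an early reduce-scatter among healthy GPUs as in [1, 12], and a standard backlog argument [13]. Port sharing with few connections has been studied for broadcast [11].

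**Problem settings.** We consider:

- fixed slowdowns with one GPU per server;
- fixed slowdowns with several GPUs per server;
- bandwidths that fluctuate during the collective.

## 3 Theoretical Lower Bounds

The proofs for this section are in Appendix B.

**Problem setting.** Each of $p\ge3$ GPUs holds $n$ elements and must obtain the element-wise sum. GPU $i$ has a send port and a receive port, each of bandwidth $b_i=1/\ell_i$. We order the GPUs so that
$$\ell_1\ge\ell_2\ge\dots\ge\ell_p\ge1 .$$
Healthy GPUs have $\ell_i=1$, but none need be healthy. Latency and computation are free.

As in the proofs of [1], the schedule does not depend on the data, and each transferred element belongs to one coordinate. It is computed from what the sender already holds for that coordinate.

A *flow* is a transfer of elements from one GPU to another. In the **one-flow model**, each port carries at most one flow at a time. An element sent from $i$ to $j$ therefore holds both ports for at least $\max\{\ell_i,\ell_j\}$ time units. In the **two-flow** and **shared** models, a port may divide its bandwidth among two flows or any number of flows, respectively.

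**Any number of stragglers.** The port loads of the chain $1,2,\dots,p$ are
$$d_1=\ell_1,\qquad d_i=\ell_{i-1}+\ell_i\quad(1<i<p),\qquad d_p=\ell_{p-1}.$$
Call $r\in\{1,\dots,p-1\}$ *admissible* if $2\ell_r>\ell_1$. For such $r$, define weights $w=w^{(r)}$ by
$$w_i=1\quad(i\ge r),\qquad \ell_i(w_i+w_{i+2})=\ell_{i+1}(w_{i+1}+w_{i+2})\quad(i<r).\tag{1}$$
They are positive by Lemma 12. Set
$$\Phi_r=\frac{\sum_i w^{(r)}_i d_i}{\sum_i w^{(r)}_i},\qquad \tau=\max\Big\{\ell_1,\ \max_{r\text{ admissible}}\Phi_r\Big\}.\tag{2}$$
The index $r=1$ is always admissible, and $\Phi_1=\frac2p\sum_{i<p}\ell_i$.

**Theorem 1 (Lower bound with any number of stragglers).** *In the one-flow model, every correct AllReduce algorithm takes time $T\ge\tau n$.*

**Multiple GPUs per server.** Now let $q\ge3$ servers hold $g$ GPUs each. Every GPU of server $i$ has its own NIC with slowdown $\ell_i$. NICs obey the one-flow rule and carry the traffic between servers. Within a server, each GPU has NVLink bandwidth $\nu$ in each direction, which it may share freely. Compute $\tau$ from the $q$ server slowdowns.

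**Theorem 2 (Lower bound with multi-GPU servers).** *In this setting every correct algorithm takes time $T\ge\tau n/g$. Time $(1+o(1))\tau n/g$ as $n\to\infty$ is possible only if $\nu\ge2(g-1)/\tau$.*

**Fluctuating bandwidth.** Return to one GPU per server, in the shared model. Each GPU $i$ in a known set $S$ of size $m\ge1$ has an arbitrary measurable bandwidth $b_i(t)\in[0,1]$. Complete outages are allowed. The other GPUs have bandwidth one.

Let $n^*(T)$ be the largest vector length that can be completed by time $T$ when all bandwidths are known in advance. An *online* algorithm knows them only up to the present. It is *$\gamma$-competitive* if there is a constant $K$, independent of $n$, $T$ and the bandwidths, such that it completes $n$ elements by time $T$ whenever $n^*(T)\ge\gamma n+K$.

**Theorem 3 (Lower bound with fluctuating bandwidth).** *If $m\le p/4$, every deterministic $\gamma$-competitive algorithm has $\gamma\ge1+m/(4p)$.*

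**Takeaway.** With one flow per port, the time is at least about twice the *arithmetic* mean of the slowdowns per element. The earlier bound $\tau_{\rm sh}$ involves their *harmonic* mean.

## 4 Algorithm Design

Each coordinate will be reduced and then broadcast along a spanning tree. A tree edge $ij$ with $i<j$ costs $\ell_i$ time per element on each port of both GPUs. We first find a mixture of trees that gives every GPU the same load $\lambda$. We then time its flows so that none overlap. Omitted proofs are in Appendices C–E.

### 4.1 Tree Decomposition

**The target load.** There are two cases.

- **Case I: $\Phi_1\le\ell_1$.** Put $\lambda=\ell_1$, and move all slowdowns linearly toward $\ell_1$ until $\Phi_1=\ell_1$. This is possible because equal slowdowns give $\Phi_1=2(p-1)\ell_1/p>\ell_1$. We build the schedule for these slower NICs, and it remains valid for the real ones.
- **Case II: $\Phi_1>\ell_1$.** Put $\lambda=\tau=\max_r\Phi_r$.

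**Step 1: Fill the slowest GPUs.** Take $e_1,\dots,e_{p-2}\in[0,1]$, put $e_0=e_{p-1}=0$, and draw $\theta$ uniformly from $[0,1)$. For $1\le j<p$, let edge $j$ join GPU $j+1$ to GPU $j-1$ if $\theta<e_{j-1}$, and to GPU $j$ otherwise. Define
$$c_j=e_{j-1}\ell_{j-1}+(1-e_{j-1})\ell_j,\qquad a_i=\ell_i(1-e_{i-1}+e_i),\qquad L_i=a_i+c_{i-1},$$
with $c_1=\ell_1$ and $c_0=a_p=0$. Thus $c_j$ is the mean cost of edge $j$, and $L_i$ is the mean load of GPU $i$. The part $a_i$ comes from edges to GPUs of larger index.

Start from $e=0$, which is the chain. For $i=1,\dots,p-2$ in turn, stop if $L_i\ge\lambda$, and otherwise raise $e_i$ until $L_i=\lambda$. This leaves $L_1,\dots,L_{i-1}$ unchanged. Let $r$ be the index at which the process stops, or $r=p-1$ if it runs to the end. Write $D_i=\sum_{j\le i}(L_j-\lambda)$.

**Lemma 4 (Balance).** *The process keeps every $e_i$ in $[0,1)$. At the end, $e_i=0$ for $i\ge r$ and $L_i=\lambda$ for $i<r$. Moreover, $D_i\ge0$ for all $i$, and $D_p=0$.*

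**Step 2: Pass the excess to faster GPUs.** Put
$$C_i=\sum_{j\le i}c_j,\qquad E_i=\sum_{j\le i}a_j,\qquad A_i=i\lambda-E_i .$$
The definitions give
$$E_i=C_i+e_i\ell_i\quad(1\le i<p),\qquad A_i=C_{i-1}-D_i\quad(1\le i\le p).\tag{3}$$
We have $a_i\le L_i=\lambda$ for $i<r$, and $a_i\le\ell_i\le\lambda$ for $i\ge r$. Hence $E_i$ and $A_i$ are both nondecreasing, from $E_0=A_0=0$ to $E_p=A_p=C_{p-1}$. The intervals
$$I_i=[E_{i-1},E_i),\qquad J_i=[A_{i-1},A_i)$$
therefore form two partitions of the *tape* $[0,C_{p-1})$, and $|I_i|+|J_i|=\lambda$.

For a tape point $x$, define GPUs $u(x)$ and $v(x)$ by $x\in I_{u(x)}\cap J_{v(x)}$. For $\theta\in[0,1)$ and $1\le j<p$, let
$$x_j(\theta)=C_{j-1}+\ell_{j-1}\min\{\theta,e_{j-1}\}+\ell_j\max\{\theta-e_{j-1},0\},$$
where the middle term is zero for $j=1$. Let $G_\theta$ be the graph whose $j$th edge joins $u(x_j(\theta))$ and $v(x_j(\theta))$.

**Lemma 5 (Trees).** *We have $u(x)<v(x)$ on the whole tape, and every $G_\theta$ is a spanning tree. For $u<v$, the edge $uv$ belongs to $G_\theta$ for a set of $\theta$ of measure $|I_u\cap J_v|/\ell_u$.*

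### 4.2 Schedule Construction

Split the vector into $k$ segments, and measure time in units of $n/k$. The schedule repeats with period $\lambda$. As in [1], we call one period a *body*. It follows one rule:

> For each tape point $x$, GPU $u(x)$ sends to $v(x)$ at time $x \bmod\lambda$, and GPU $v(x)$ sends to $u(x)$ at time $-x\bmod\lambda$.

**No two flows overlap.** GPU $i$ sends during $I_i$ and $-J_i$. Since $A_i=i\lambda-E_i$,
$$-J_i+i\lambda=(E_i,\ E_{i-1}+\lambda].$$
Apart from endpoints, this interval and $I_i=[E_{i-1},E_i)$ tile one period. GPU $i$ receives during $J_i$ and $-I_i$, which is the mirror image of the same tiling.

**Each flow has the right size.** A nonempty piece $I_u\cap J_v$ gives one uninterrupted flow per body in each direction. That flow can carry a fraction $|I_u\cap J_v|/\ell_u$ of a segment. By Lemma 5, this is exactly what the trees require.

**Example.** For slowdowns $(\frac32,\frac32,1,1,1)$ we get $\lambda=\tau=2$, $e_1=\frac13$ and $r=2$. The tape has five unit pieces, belonging to the pairs $12,13,24,35,45$. Data moves around the cycle $1\to2\to4\to5\to3\to1$ for half of each body, and in reverse for the other half. The bounds of [1] for this instance are $24/13$ and $8/3$.

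### 4.3 Time Analysis

**Theorem 6 (Exact optimum).** *Fix $p\ge3$ and any slowdowns. In the one-flow model, the optimal AllReduce time $T^*(n)$ satisfies*
$$\tau n\ \le\ T^*(n)\ \le\ \tau n+O(\sqrt n),$$
*where the implied constant depends on $p$ and the slowdowns. If segments are divisible, the schedule with $k$ segments takes time at most $\tau n(1+2p/k)$. It has at most $4p-6$ flows per body, computable with $O(p)$ arithmetic operations from the sorted slowdowns.*

*Proof.* Index the coordinates of each segment by $\theta\in[0,1)$. Root $G_\theta$ at a center, so that its depth is at most $H=\lfloor p/2\rfloor$. A GPU at depth $\delta\ge1$ sends its subtree's sum to its parent in hop $H-\delta+1$. It receives the total from its parent in hop $H+\delta$.

Hop $\kappa$ of segment $j$ uses the flows that start in body $j+2(\kappa-1)$. A flow lasts at most one period, so it ends before the next hop starts. Each tree uses an ordered pair of GPUs at most once. A flow therefore carries each $\theta$ for at most one segment, and its data fits by Lemma 5.

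There are at most $p$ hops, so the schedule ends within $k+2p$ bodies. Its time is at most $\lambda n(1+2p/k)$. In both cases $\lambda\le\tau$, where $\tau$ refers to the original slowdowns.

For indivisible elements, note that $G_\theta$ takes finitely many values, say $M$. Build the schedule for segments of size $\lceil n/k\rceil+M$, and round each tree's share down. Taking $k=\lceil\sqrt n\rceil$ gives time $\lambda n+O(\sqrt n)$. Theorem 1 supplies the lower bound and also shows that $\lambda=\tau$.

The intervals $I_p$ and $J_1$ are empty, so the tape has at most $2p-3$ pieces. Appendix C.3 counts the operations. ∎

**Corollary 7.** *The optimum $\tau$ has the following properties.*

1. *$\tau=\ell_1$ if and only if $2\sum_{i<p}\ell_i\le p\,\ell_1$.*
2. *Otherwise, for some $\eta\in[0,\ell_1-\ell_p]$,*
$$\frac{\tau n}{T_0}=1+\frac{\sum_{i<p}(\ell_i-1)+\eta}{p-1}.$$
3. *If $1\le m\le p-2$ GPUs have slowdown $\ell$ and the others are healthy, then*
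$$\tau=\max\Big\{\ell,\ \ \frac{2\,(p-1+m(\ell-1))}{p},\ \ \frac{2\,(p-1-(m-1)(\ell-1))}{p-2m(1-1/\ell)}\Big\},$$
*where the last term is included only if $\ell<2$.*

For $m=1$ the middle term is redundant, and we recover [1, Theorem 6].

### 4.4 Extensions

**Multiple GPUs per server.**

**Theorem 8.** *In the setting of Theorem 2, if $\nu\ge2(g-1)/\tau$, then time $(1+o(1))\tau n/g$ is achievable.*

*Proof.* As in [1], split the vector into $g$ parts. The $a$th GPUs of the $q$ servers run the schedule of Theorem 6 on part $a$. One body before a segment enters that schedule, the other local GPUs send their contributions to the $a$th GPU over NVLink. One body after it leaves, they receive the result. In each body, a GPU sends and receives at most $2(g-1)n/(gk)$ elements over NVLink. A body lasts $\tau n/(gk)$, so these transfers fit, and only two bodies are added. ∎

Since $\tau\ge\Phi_1\ge4/3$, the condition holds for the DGX A100 values $g=8$, $\nu=12$ quoted in [1]. It fails when $g\ge2$, $\nu=g-1$ and $\tau<2$. Thus the exact attainment for $\ell<2$ sketched in [1, Appendix E] needs slightly more NVLink bandwidth than is assumed there.

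**Two flows per port.** A second flow lets a fast port use the bandwidth that a slow peer leaves free.

**Theorem 9.** *With one GPU per server and $\ell_1\le2\ell_p$, the optimal time in the two-flow model is $(1+o(1))\tau_{\rm sh}n$, the same as in the shared model. For every $p\ge4$, the factor $2$ in the hypothesis cannot be increased.*

**Fluctuating bandwidth.** Running the best steady-state schedule for the current bandwidths can fail badly. If two NICs take turns being down, the steady-state throughput is zero at every moment. We instead buffer partial sums on the healthy GPUs.

**Theorem 10.** *In the shared model with a known set of $1\le m<p/2$ fluctuating NICs, there is a deterministic $\big(1+\frac{m}{p-2m}\big)$-competitive algorithm. For $S=\{1\}$, it finishes by every time $T\ge2n+2p$ with $\int_0^Tb_1(t)\,dt\ge n+2p$.*

With shared ports and one faulty NIC, the $O(1/p)$ overhead of [1] therefore needs half the bandwidth only *on average*.

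## 5 Evaluation

Table 2 evaluates the formulas at $p=128$. These are values in the model, and we have run no simulations. A slowdown of $8/7$ corresponds to losing one NIC out of eight.

**Table 2.** Overhead over $T_0$ with $m$ stragglers of slowdown $\ell$, as $n\to\infty$.

| $m$ | $\ell$ | Lower bound of [1] | One-flow optimum | OptCC [1] |
|---|---|---|---|---|
| 2 | 8/7 | 0.20% | **0.28%** | 1.59% |
| 8 | 8/7 | 0.79% | **0.90%** | 6.67% |
| 32 | 8/7 | 3.23% | **3.60%** | 33.33% |
| 8 | 2 | 3.23% | **6.30%** | 6.67% |
| 8 | 8/3 | 34.38% | **34.38%** | 40.26% |

**Mild failures cost much less than OptCC pays.** Its multi-straggler schedule loses about $1/p$ per straggler, however small the fault. In the first three rows, the optimal overhead is smaller by a factor of more than five.

**At half bandwidth, the earlier lower bound was the weaker side.** In the fourth row, the optimal overhead is almost twice that bound. By Theorem 9, a second flow per port brings it down to 3.23%.

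## 6 Conclusion

With one flow per port, formula (2) is the asymptotic bandwidth cost of AllReduce for every set of slowdowns, and one wrap-around schedule attains it. When no NIC loses more than half its bandwidth, a second flow recovers the full benefit of port sharing. With shared ports, arbitrary fluctuation of $m\le p/4$ known NICs costs a deterministic online algorithm a factor $1+\Theta(m/p)$. We have not treated per-message latency, coding across coordinates, or the optimum below the NVLink threshold.

## Appendix A. Summary of Optimality Results

"Optimal" means that the ratio of the two bounds tends to one as $n\to\infty$, with all other parameters fixed.

| Setting | Lower bound | Algorithm | Status |
|---|---|---|---|
| One flow, any slowdowns | Theorem 1 | Theorem 6 | optimal |
| One flow, multi-GPU, $\nu\ge2(g-1)/\tau$ | Theorem 2 | Theorem 8 | optimal |
| Two flows, $\ell_1\le2\ell_p$ | [1, Theorem 2] | Theorem 9 | optimal |
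| Shared, fluctuating, $m\le p/4$ | Theorem 3 | Theorem 10 | best deterministic ratio in $[1+\frac m{4p},\,1+\frac{2m}p]$ |

## Appendix B. Proofs of the Lower Bounds

A *relay* from $i$ to $j$ is a sequence of transfers of one coordinate along a walk from $i$ to $j$, each starting no earlier than the previous one ends. Every output depends on every input. A correct algorithm therefore contains a relay for every coordinate and every ordered pair of distinct GPUs. This is the only consequence of correctness that we use.

**Lemma 11** ([6]; [1, Lemma 10]). *For every partition of the GPUs into $q$ groups, at least $2(q-1)n$ elements are transferred between groups.*

*Proof.* Assume $q\ge2$, fix a coordinate, and order its inter-group transfers by end time. Say that a group has heard from another once an increasing sequence of these transfers leads from the latter to it. Consider the first transfer after which some group has heard from all others. Only its receiver has done so at that point. Each of the other $q-1$ groups has sent a transfer by then, and each must receive one later. ∎

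### B.1 Any Number of Stragglers

Fix an admissible $r$ and write $w=w^{(r)}$. For $i<j$, define the *price* $\pi_{ij}=\ell_i(w_i+w_j)$. From the definitions,
$$\sum_{t<p}\pi_{t,t+1}=\sum_iw_id_i,\qquad \pi_{i,i+2}-\pi_{i+1,i+2}=\begin{cases}0,&i<r,\\ 2(\ell_i-\ell_{i+1}),&i\ge r.\end{cases}\tag{4}$$

**Lemma 12 (Prices).** *We have $0<w_1\le\dots\le w_p=1$. Moreover, $\pi_{ij}\ge\pi_{t,t+1}$ whenever $i\le t<j$.*

*Proof.* For $i<r$, recurrence (1) gives
$$w_{i+1}-w_i=(1-\ell_{i+1}/\ell_i)(w_{i+1}+w_{i+2}),$$
$$\ell_i(1+w_i)-\ell_{i+1}(1+w_{i+1})=(\ell_i-\ell_{i+1})(1-w_{i+2}).$$
Use downward induction, starting from $i+1=r$. Suppose that $0<w_{i+1}\le w_{i+2}\le1$ and $\ell_{i+1}(1+w_{i+1})\ge2\ell_r$. The first identity gives $w_i\le w_{i+1}$. The second gives $\ell_i(1+w_i)\ge2\ell_r>\ell_1\ge\ell_i$, so $w_i>0$.

For the second claim, monotonicity of $w$ gives $\pi_{ij}\ge\pi_{i,t+1}$. For $i\le y<t$, by (4),
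$$\pi_{y,t+1}-\pi_{y+1,t+1}=(\pi_{y,y+2}-\pi_{y+1,y+2})+(\ell_y-\ell_{y+1})(w_{t+1}-w_{y+2})\ge0 .$$
Summing over $y$ gives $\pi_{i,t+1}\ge\pi_{t,t+1}$. ∎

*Proof of Theorem 1.* Let $F_{ij}=F_{ji}$ count the elements sent between $i$ and $j$ in either direction. Each of the two ports of GPU $i$ is busy for at most $T$, so
$$\sum_{j\ne i}\max\{\ell_i,\ell_j\}F_{ij}\le2T.\tag{5}$$
Lemma 11 gives $\sum_jF_{1j}\ge2n$, and hence $T\ge\ell_1n$.

For $z\ge0$, cut the chain at every $t$ with $\pi_{t,t+1}>z$, and let $N(z)$ be the number of cuts. By Lemma 12, any two GPUs in different pieces have price above $z$. Lemma 11 then gives
$$\sum_{i<j:\ \pi_{ij}>z}F_{ij}\ge2nN(z).\tag{6}$$
Multiply (5) by $w_i$, sum over $i$, and integrate (6) over $z$:
$$2T\sum_iw_i\ \ge\ \sum_{i<j}\pi_{ij}F_{ij}\ \ge\ 2n\sum_{t<p}\pi_{t,t+1}=2n\sum_iw_id_i .$$
Thus $T\ge\Phi_rn$. ∎

### B.2 Multiple GPUs per Server

*Proof of Theorem 2.* Let $F_{ij}$ count transfers between servers $i$ and $j$. Then (5) holds with $2gT$ on the right, and Lemma 11 applies to unions of servers. The preceding proof gives $T\ge\tau n/g$.

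Now suppose that $gT=\tau n+o(n)$. The NVLink of one server carries at most $g\nu T=\nu\tau n+o(n)$ elements. It suffices to find a server whose NVLink carries at least $2(g-1)n-o(n)$.

If $\tau=\ell_1$, then (5) limits the NIC traffic of server 1 to $2n+o(n)$. Make each of its $g$ GPUs a group, and put all other GPUs in one more group. Lemma 11 requires $2gn$ transfers between these groups, so server 1 qualifies.

If $\tau=\Phi_r$, let $F=\sum_{i<j}F_{ij}$ and $\pi_{\min}=\min_{i<j}\pi_{ij}>0$. For $z<\pi_{\min}$, the slack in (6) equals $F-2(q-1)n$. Keeping it in the integral gives
$$2(gT-\tau n)\sum_iw_i\ \ge\ \pi_{\min}\big(F-2(q-1)n\big).$$
So $F\le2(q-1)n+o(n)$. By Lemma 11, the total traffic is at least $2(gq-1)n$. NVLink therefore carries at least $2q(g-1)n-o(n)$ elements, and some server qualifies. ∎

### B.3 Fluctuating Bandwidth

*Proof of Theorem 3.* Put $h=p-m$ and $\rho=(h-m)/(h-1)$. Let $n'$ be the least multiple of $ph$ that is at least $\gamma n+K$, and let $t_0=n'/\rho+h$. We run the given algorithm on $n$ elements in two scenarios.

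In the first, the NICs in $S$ have bandwidth one through time $t_0$ and zero afterward. The algorithm of Appendix E completes $n'$ elements in this scenario. Indeed, its $j$th segment is ready at time $jh/\rho$, and each download takes time $h\le h/\rho$, so all downloads end by $t_0$. The given algorithm must therefore finish too. Hence, by time $t_0$, every GPU in $S$ has been reached by a relay from every other GPU, for every coordinate.

In the second, all bandwidths stay equal to one. The ring completes $n'$ elements by $T=2(p-1)n'/p$, so the given algorithm finishes by $T$. Through time $t_0$ it behaves as in the first scenario.

Delete all transfers into $S$ that end after $t_0$. All required relays still exist, because the part of a relay up to its last deleted transfer can be replaced by a relay ending by $t_0$. Apply Lemma 11, and count the remaining transfers at their receivers:
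$$2(p-1)n\le hT+mt_0 .$$
Divide by $2(p-1)n$ and let $n\to\infty$:
$$1\le\gamma\Big(1-\frac mp+\frac{m}{2(p-1)\rho}\Big).$$
Since $(p-1)/(h-1)\ge p/h$ and $m\le p/4$, we have $(p-1)\rho\ge p(h-m)/h\ge2p/3$. Therefore $1\le\gamma(1-m/(4p))$, which implies the claim. ∎

## Appendix C. Analysis of the Tree Decomposition

### C.1 Proof of Lemma 4

For admissible $y$, the sum $\sum_iw^{(y)}_iL_i$ is the mean total price of the edges in Step 1. By (4),
$$\sum_iw^{(y)}_i(L_i-\Phi_y)=2\sum_{y\le j<p}e_j(\ell_j-\ell_{j+1}).\tag{7}$$
Both sides are affine in $e$, so (7) holds for all real $e$.

In both cases, $\lambda=\Phi_{r^*}$ for some admissible $r^*$. Write $w^*=w^{(r^*)}$. Then for every $e\ge0$,
$$\sum_iw^*_i(L_i-\lambda)\ge0.\tag{8}$$
The weights are positive, so *the loads cannot all be at most $\lambda$ with one of them strictly smaller.*

**The parameters stay below one.** Every $d_i$ is at most $2\ell_1$, and $d_1=\ell_1$. Thus $\ell_1\le\lambda<2\ell_1$, and $e_1=\lambda/\ell_1-1\in[0,1)$.

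Suppose the process reaches step $i\ge2$ with all earlier parameters in $[0,1)$. Since $\ell_j\le c_j\le\ell_{j-1}$ for $j\ge2$, the sequence $c_1,c_2,\dots$ is nonincreasing. At the start of the step, $L_j=\lambda$ for $j<i$ and $L_j\le\ell_i+c_{i-1}$ for $j\ge i$. By (8), $\lambda\le\ell_i+c_{i-1}$. The right side is the value of $L_i$ at $e_i=e_{i-1}$, so the step chooses $e_i\le e_{i-1}$.

**The loads cross $\lambda$ at most once.** At the end, $L_i=\lambda$ for $i<r$ and $e_i=0$ for $i\ge r$, by construction. Also $L_r\ge\lambda$. For $r<p-1$ this is the stopping rule. For $r=p-1$ it follows from (8), because $L_p=c_{p-1}\le\ell_1\le\lambda$.

For $r<i<p$ we have $L_i=\ell_i+c_{i-1}$, and $L_p=c_{p-1}$. Thus $L_{r+1}\ge\dots\ge L_p$. Consequently there is a $t\le p$ such that
$$L_i\ge\lambda\quad(i\le t),\qquad L_i<\lambda\quad(i>t).\tag{9}$$

**The index $r$ is admissible, and $\Phi_r\le\lambda$.** In Case I the process stops at $r=1$, and $\Phi_1=\lambda$. In Case II it suffices to prove admissibility.

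Suppose instead that $2\ell_r\le\ell_1$. Then $r^*<r$, so $w_i^*=1$ for $i\ge r$. Inequality (8) gives $\sum_{i\ge r}L_i\ge(p-r+1)\lambda$. On the other hand,
$$\sum_{i\ge r}L_i=c_{r-1}+\big[e_{r-1}\ell_{r-1}+2(1-e_{r-1})\ell_r\big]+\sum_{r<j<p}2\ell_j\ \le\ (p-r+1)\ell_1 .$$
This contradicts $\lambda>\ell_1$.

**The total excess is zero.** Apply (7) with $y=r$, for which the right side vanishes. Since $L_i=\lambda$ wherever $w_i^{(r)}\ne1$,
$$D_p=\sum_iw_i^{(r)}(L_i-\lambda)=(\Phi_r-\lambda)\sum_iw^{(r)}_i\le0.$$
By (8), (9) and the monotonicity of $w^*$,
$$0\le\sum_iw_i^*(L_i-\lambda)\le w_t^*D_p .$$
Hence $D_p=0$. By (9), the partial sums $D_i$ are first nondecreasing and then decreasing. They start and end at zero, so all are nonnegative. ∎

### C.2 Proof of Lemma 5

The map $\theta\mapsto x_j(\theta)$ is an increasing bijection from $[0,1)$ onto $[C_{j-1},C_j)$. By (3), $C_{j-1}\le E_{j-1}\le C_j$ for $1\le j<p$. It follows that
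$$u(x_j(\theta))=\begin{cases}j-1,&\theta<e_{j-1},\\ j,&\theta\ge e_{j-1}.\end{cases}$$
By (3) and Lemma 4, $A_j\le C_{j-1}$, with equality for $j<r$. Hence
$$v(x_j(\theta))\ge j+1,\qquad\text{with equality for }j\le r-2 .$$
In particular, $u(x)<v(x)$ everywhere.

The graph $G_\theta$ has $p-1$ edges, so it suffices to show that it is connected. If $r=1$, every GPU $j<p$ is joined to one of larger index, and we are done.

Let $r\ge2$. Edges $1,\dots,r-2$ connect $X=\{1,\dots,r-1\}$, because edge $j$ joins $j+1$ to a smaller index. Edges $r+1,\dots,p-1$ connect $Z=\{r+1,\dots,p\}$, because edge $j$ joins $j$ to a larger index. It remains to check that edges $r-1$ and $r$ connect $X$, $\{r\}$ and $Z$.

- If $\theta\ge e_{r-1}$, edge $r$ joins $r$ to $Z$, and edge $r-1$ joins $X$ to $\{r\}\cup Z$.
- If $\theta<e_{r-1}$, edge $r$ joins $r-1\in X$ to $Z$. The interval $J_r$ starts at $A_{r-1}=C_{r-2}$, and
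$$x_{r-1}(\theta)-C_{r-2}\le\theta\ell_1<e_{r-1}\lambda\le\lambda-(1-e_{r-1})\ell_r=|J_r| .$$
So $x_{r-1}(\theta)\in J_r$, and edge $r-1$ joins $X$ to $r$.

Thus $G_\theta$ is a tree, and in particular it repeats no edge. The ranges of the maps $x_j$ partition the tape, and $x_j$ has slope $\ell_u$ wherever it lies in $I_u$. The preimages of $I_u\cap J_v$ are therefore disjoint and have total measure $|I_u\cap J_v|/\ell_u$. ∎

### C.3 Schedule Generation Complexity

Treat the target load as a variable $z$. Solving $L_1=z,\ L_2=z,\dots$ in turn, without sign constraints, expresses each $e_j$ as an affine function $e_j(z)$. Each takes $O(1)$ operations.

For admissible $r$, use these values for $j<r$ and zero for $j\ge r$. Since $\sum_iL_i=2\sum_jc_j$, identity (7) gives
$$2\sum_{j<p}\ell_j+2\sum_{j<r}e_j(z)(\ell_j-\ell_{j+1})-pz=(\Phi_r-z)\sum_iw_i^{(r)} .$$
So $\Phi_r$ is the unique root of the left side, and prefix sums give all the $\Phi_r$ in $O(p)$ operations. The adjustment in Case I is one linear equation. Step 1 and the merging of the two tape partitions also take $O(p)$ operations.

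### C.4 Proof of Corollary 7

The condition in part 1 is $\Phi_1\le\ell_1$. It is necessary by (2). It is sufficient because then $\tau=\lambda=\ell_1$, by the proof of Theorem 6.

For part 2, the equality $D_p=0$ gives
$$p\tau=2\sum_jc_j=2\Big(\sum_{j<p}\ell_j+\eta\Big),\qquad \eta=\sum_{j<r}e_j(\ell_j-\ell_{j+1})\in[0,\ell_1-\ell_p].$$

For part 3, recurrence (1) gives $w_i=w_{i+1}$ whenever $\ell_i=\ell_{i+1}$. Hence $\Phi_r=\Phi_1$ for $r\le m$, which is the middle term. An index $r>m$ is admissible exactly when $\ell<2$. Its weights are $2/\ell-1$ on the stragglers and $1$ elsewhere, which gives the last term. ∎

## Appendix D. Algorithm Construction for Two Flows per Port

*Proof of Theorem 9.* **Lower bound.** Lemma 11 gives $T\sum_ib_i\ge2(p-1)n$, and GPU 1 must send $n$ elements. So $T\ge\tau_{\rm sh}n$ even in the shared model, as in [1, Theorem 2].

**Shares.** Write $B=\sum_ib_i$. If $B>2(p-1)b_1$, move all bandwidths linearly toward $b_1$ until equality holds. This preserves both $\tau_{\rm sh}$ and the hypothesis. We may thus assume that $\tau_{\rm sh}=2(p-1)/B\ge\ell_1$. The numbers
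$$\mu_i=\frac{\tau_{\rm sh}b_i-1}{p-2}$$
are then nonnegative and sum to one. GPU $i$ collects all contributions to a fraction $\mu_i$ of each segment and returns the sums. This requires sending a fraction $\mu_i+\mu_j$ of a segment from $i$ to $j$.

**A ring with bypasses.** Fix a cyclic order of the GPUs, write $i^+$ for the successor of $i$, and put $\beta=\max_ib_i$. Let $i$ send

- to $i^+$ at rate $b_i+b_{i^+}-\beta$;
- to $i^{++}$ at rate $\beta-b_{i^+}$.

Both rates are nonnegative, since $\beta\le2b_1$. Each port of GPU $i$ carries at most two flows, of total rate $b_i$.

**Averaging.** Spend equal time in every cyclic order. The mean rate from $i$ to $j$ is
$$\frac{b_i+b_j-\beta}{p-1}+\sum_{y\ne i,j}\frac{\beta-b_y}{(p-1)(p-2)}=\frac{(p-1)(b_i+b_j)-B}{(p-1)(p-2)}=\frac{\mu_i+\mu_j}{\tau_{\rm sh}} .$$
By Carathéodory's theorem, a weighted mixture of at most $p^2$ orders has the same mean rates. A body of length $\tau_{\rm sh}n/k$ can therefore collect one segment and return the previous one, so $k+1$ bodies suffice. Rounding to whole elements adds bounded time per body. Taking $k=\lceil\sqrt n\rceil$ proves the upper bound.

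**Sharpness.** Take one healthy GPU and $p-1$ GPUs with slowdown $\ell>2$. With two flows, the healthy GPU sends at rate at most $2/\ell$. Lemma 11 gives $T/n\ge2(p-1)\ell/(p+1)$. For $p\ge4$, this exceeds $\tau_{\rm sh}=\max\{\ell,\ 2(p-1)\ell/(p-1+\ell)\}$. ∎

## Appendix E. Algorithm Design for Fluctuating Bandwidth

Write $V_i(t,t')=\int_t^{t'}b_i$ for every GPU $i$, including the healthy ones.

**Lemma 13.** *For all GPUs $i,j$ and all $0\le t\le T$,*
$$n^*(T)\le V_i(0,t)+V_j(t,T),\qquad n^*(T)\le\frac{pT}{2(p-1)} .$$

*Proof.* The second bound follows from Lemma 11. For $i=j$, the first holds because $i$ must send every coordinate.

For $i\ne j$, take a relay from $i$ to $j$ for each coordinate. If it has at least two transfers, then either its first ends by $t$ or its last starts after $t$. If it has one transfer, charge the part before $t$ to $i$ and the rest to $j$. Either way, the coordinate uses one unit of $i$'s sending before $t$ and $j$'s receiving after $t$ combined. ∎

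**The algorithm.** Put $h=p-m$ and $\rho=(h-m)/(h-1)\in(0,1]$. Pad the vector to length $\bar n=kh<n+h$. Each of the $k$ segments has $h$ coordinates, one owned by each healthy GPU. The following streams process the segments in order.

1. **Upload.** Each $i\in S$ sends its contributions to the owners, at rate $b_i(t)/h$ per owner.
2. **Reduce-scatter.** During $[0,\bar n/\rho]$, each healthy GPU sends its contributions to every other owner, at rate $\rho/h$ per pair.
3. **Download.** Each $j\in S$ receives finished sums at rate $b_j(t)/h$ per owner, whenever a finished segment is waiting for it.
4. **Allgather.** From time $\bar n/\rho$ on, the owners send finished segments to the other healthy GPUs, at rate $\rho/h$ per pair.

Streams 2 and 4 never run together, so a healthy port carries rate at most $m/h+(h-1)\rho/h=1$. No stream uses future bandwidths.

*Proof of Theorem 10.* Let $\gamma=h/(h-m)=1+m/(p-2m)$, and suppose that $n^*(T)\ge\gamma(n+2p)$. Since $\rho\gamma=h/(h-1)\ge p/(p-1)$, Lemma 13 gives
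$$\rho\big(V_i(0,t)+V_j(t,T)\big)\ge\bar n+h\quad\text{for all }i,j,t,\qquad \rho T\ge2\bar n.\tag{10}$$
We show that (10) implies completion by time $T$.

Segment $y$ is finished at its owners at the first time $t_y$ with
$$\min\Big\{\rho t_y,\ \min_{i\in S}V_i(0,t_y)\Big\}=yh .$$
By (10), $t_y\le T$ for all $y\le k$. Since $\rho\le1$, some GPU $i$, healthy or in $S$, has $\rho V_i(0,t_y)\le yh$. Hence (10) gives
$$\rho V_j(t_y,T)\ge(k-y+1)h\qquad\text{for every GPU }j .$$

Each download stream can thus deliver at least $k-y+1$ segments during $[t_y,T]$. So can the allgather stream, because its capacity in coordinates over that interval is
$$\rho\big(T-\max\{t_y,\bar n/\rho\}\big)\ge\min\{(k-y+1)h,\ \bar n\}=(k-y+1)h .$$

For any one of these streams, take the last $y$ such that it has no earlier segment pending at time $t_y$. The index $y=1$ always qualifies. From $t_y$ on, the stream works at full capacity until it has delivered segments $y,\dots,k$. It therefore finishes by $T$.

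Finally, if $S=\{1\}$, then $\rho=1$ and $V_i(0,t)+V_j(t,T)\ge V_1(0,T)$. The conditions $T\ge2n+2p$ and $V_1(0,T)\ge n+2p$ then imply (10) directly. ∎
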